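\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\hD}{\hat{\Delta}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp separation thresholds for proper Bayes\\ minimax multiple shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far apart the targets of a proper Bayes multiple shrinkage estimator of a $d$-variate normal mean can be before minimaxity is lost. Bhagwat, Strawderman and George proved minimaxity when the component marginals are flattened over a region containing all the targets. We first find the exact constant in their flattening condition. We then show that in high dimensions flattening is unnecessary over a far larger range of separations, including separations at which the square root of the marginal is not superharmonic. For two unrescaled Strawderman priors with parameter $\alpha$, the critical squared distance between the targets is asymptotic to $d^3/(2-\alpha)$, whereas the previous guarantee was of order $d$. We obtain the critical squared radius, with its sharp constant and for every rescaling, for targets in a subspace, for a superpolynomial number of targets, and for unrestricted target sets.
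\end{abstract}

\section{Introduction}

Let $X\sim N_d(\theta,I_d)$ with $d\ge3$, and let an estimator $\delta$ of $\theta\in\R^d$ be judged by its quadratic risk
\[
R(\theta,\delta)=\E_\theta\|\delta(X)-\theta\|^2 .
\]
The minimax value is $d$, the constant risk of $X$. Stein \cite{Stein56} and James and Stein \cite{JS} showed that $X$ can be improved by shrinking it towards a fixed target, and Strawderman \cite{Straw} showed that for $d\ge5$ this can be done by the Bayes rule of a proper prior. Later constructions of such priors \cite{FSW98,FSW25} rest on Stein's condition \cite{Stein81} that the square root of the marginal density be superharmonic.

When several targets $\theta_1,\dots,\theta_k$ are plausible, one can mix translates of a shrinkage prior. George \cite{G86a,G86b} proved that the resulting multiple shrinkage estimator is minimax if the component marginals are superharmonic, a property that no proper prior has \cite{FSW98}. Proper mixtures were first shown to be minimax by Bhagwat, Strawderman and George \cite{BSG}. Let $r$ be the Baranchik shrinkage function of the components, with $d-2<b=\sup r<2(d-2)$, and let $D$ be the largest squared distance between targets. Under two monotonicity assumptions, their main result \cite[Theorem 2]{BSG} gives minimaxity if $r\le d-2$ on $[0,s_0]$. We call this the flattening condition. With the best choice of their tuning constant $\rho\in(0,1)$, it requires
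\begin{equation}\label{old}
s_0\ \ge\ D\max\Big\{4,\ \Big(\frac{b}{2(d-2)-b}\Big)^2\Big\}.
\end{equation}
To our knowledge this is the best available result on these mixtures.

For unrescaled Strawderman priors, \eqref{old} confines $D$ to about $d/4$. Larger separations are handled in \cite{BSG} by rescaling the prior, which removes almost all of the risk reduction when $D/d$ is large (Proposition \ref{prop:risk} below). Yet the simulations in \cite{BSG} find no excess risk for the unrescaled estimator at separations well beyond those covered by \eqref{old}. This raises the question of where minimaxity actually ends.

We answer it in terms of the squared radius $V$ of the smallest ball containing the targets, which lies between $D/4$ and $D/2$. Under the assumptions of \cite{BSG}, we show that \eqref{old} can be replaced by
\[
s_0\ \ge\ \max\Big\{D,\ \frac{(d-2)V}{2(d-2)-b}\Big\},
\]
and that this cannot be lowered in general. A much larger gain comes from bounding the risk itself, without requiring a sign for its unbiased estimate at every point. For Strawderman priors with parameter $\alpha$ and scale $a\ge1$, where $a=1$ means no rescaling, the largest $V$ that guarantees minimaxity is asymptotic, as $d\to\infty$, to
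\[
\begin{array}{ll}
\max\Big\{ad,\ \dfrac{d^2(d-q)}{4(2-\alpha)q}\Big\}&\text{for targets in a $q$-dimensional affine subspace, } d-q\to\infty,\\[3mm]
\max\Big\{ad,\ \dfrac{d^2}{2\log k}\Big\}&\text{for $k$ targets, } \log d\ll\log k\ll d,\\[3mm]
(a+1)d&\text{for unrestricted finite target sets.}
\end{array}
\]
For a fixed number of targets and $a=1$, this enlarges the known range of $D$ by a factor of order $d^2$.

Section \ref{sec:rep} collects the representations that we use. Section \ref{sec:flat} establishes the exact flattening condition (Theorem \ref{thm:flat}). Section \ref{sec:main} gives explicit conditions for minimaxity that involve no flattening (Theorem \ref{thm:main}). Section \ref{sec:straw} constructs matching non-minimax configurations and derives the thresholds above (Theorem \ref{thm:sharp}). Section \ref{sec:num} compares the guarantees numerically.

\section{Representations of multiple shrinkage estimators}\label{sec:rep}

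Throughout, $p=d-2$. Let the component marginal be $f(\|x\|^2)$, where $f$ is positive and twice continuously differentiable on $[0,\infty)$. Following Baranchik \cite{Bar}, put
\[
\lambda(t)=-\frac{2f'(t)}{f(t)},\qquad r(t)=t\lambda(t).
\]
We work under the standing assumptions of \cite{BSG}:
\begin{equation}\tag{M}\label{M}
r\text{ is non-decreasing},\quad \lambda>0\text{ is non-increasing},\quad r\le b=p+c,\quad 0<c<p .
\end{equation}
They imply $0\le-t\lambda'(t)\le\lambda(t)$. As in \cite{BSG}, $f$ may be a pseudo-marginal. If it is the marginal of a prior, then $\lambda\le1$, because the posterior covariance at $x=0$ is $(1-\lambda(0))I_d$.

Given targets $\theta_1,\dots,\theta_k$ and positive weights $w_i$ summing to one, write $t_i=\|x-\theta_i\|^2$, $m_i=f(t_i)$, $\lambda_i=\lambda(t_i)$ and $r_i=r(t_i)$. The mixture marginal is $m_*=\sum_iw_im_i$, and the posterior weights are $\rho_i=w_im_i/m_*$. By Brown's representation \cite{Brown}, the multiple shrinkage estimator is
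\[
\delta_*(x)=x+g(x),\qquad g=\nabla\log m_*=\sum_i\rho_ig_i,\qquad g_i=-\lambda_i(x-\theta_i).
\]
A central role is played by the average shrinkage factor
\[
\Lambda(x)=\sum_i\rho_i\lambda_i .
\]
We write $D_{ij}=\|\theta_i-\theta_j\|^2$, $D=\max D_{ij}$ and $V=\min_z\max_i\|\theta_i-z\|^2$. We place the origin at the minimizing $z$, which is a convex combination of the targets at squared distance $V$ from it. Jung's inequality \cite{Jung} gives $V\le(k-1)D/(2k)$, with equality for a regular simplex.

Differentiation gives, with $\nabla^2$ the Laplacian,
\begin{equation}\label{hess}
\frac{\nabla\nabla^\top m_i}{m_i}=-\lambda_iI_d+\{\lambda_i^2-2\lambda'(t_i)\}(x-\theta_i)(x-\theta_i)^\top,\qquad
\frac{\nabla^2m_i}{m_i}=\lambda_i(r_i-p)-2r'(t_i).
\end{equation}
Hence
\begin{equation}\label{bounds}
\|g\|^2\le b\lambda(0),\qquad -d\Lambda\le\frac{\nabla^2m_*}{m_*}\le\sum_i\rho_i\lambda_i(r_i-p)\le c\Lambda,
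\end{equation}
and the Jacobian of $g$ is bounded. Stein's identity \cite{Stein81} therefore applies, and gives $R(\theta,\delta_*)-d=\E_\theta\hD(X)$, where
\begin{equation}\label{sure}
\hD=2\dv g+\|g\|^2=\frac{2\nabla^2m_*}{m_*}-\|g\|^2=\frac{4\nabla^2\sqrt{m_*}}{\sqrt{m_*}} .
\end{equation}

\section{The exact flattening condition}\label{sec:flat}

As in \cite{BSG}, we expand $\hD$ over pairs of targets. There the sample space is divided into two regions. Here we fix $x$ and divide the targets into two groups.

Put $\omega_i=\rho_i\lambda_i$ and $v_i=1/\lambda_i$, so that $\sum_i\omega_iv_i=1$. By \eqref{bounds} and \eqref{sure},
\begin{equation}\label{K}
\hD\le\sum_{i,j}\omega_i\omega_jK_{ij},\qquad K_{ij}=(r_i-p)v_j+(r_j-p)v_i-(x-\theta_i)^\top(x-\theta_j).
\end{equation}

\begin{lemma}\label{lem:block}
Under \eqref{M}, for every $S\subset\{1,\dots,k\}$,
\[
\sum_{i,j\in S}\omega_i\omega_jK_{ij}\le\Big(\sum_{j\in S}\omega_j\Big)\sum_{i\in S}\omega_i\{V-(2p-b)v_i\}.
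\]
In particular,
\begin{equation}\label{pointwise}
\hD\le\Lambda\min\{2c,\ \Lambda V-(2p-b)\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $t_i=r_iv_i$ and $2(x-\theta_i)^\top(x-\theta_j)=t_i+t_j-D_{ij}$,
\begin{align}
2K_{ij}&=2(r_i-p)v_j+2(r_j-p)v_i-r_iv_i-r_jv_j+D_{ij}\label{K2}\\
&=D_{ij}-(2p-r_i)v_i-(2p-r_j)v_j-2(r_i-r_j)(v_i-v_j).\nonumber
\end{align}
Both $r$ and $1/\lambda$ are non-decreasing, so $(r_i-r_j)(v_i-v_j)\ge0$. Also, with all sums over $S$,
\[
\tfrac12\sum_{i,j}\omega_i\omega_jD_{ij}=\sum_j\omega_j\sum_i\omega_i\|\theta_i\|^2-\Big\|\sum_i\omega_i\theta_i\Big\|^2\le V\Big(\sum_i\omega_i\Big)^2 .
\]
This proves the first claim. Taking $S=\{1,\dots,k\}$ and using \eqref{bounds} gives \eqref{pointwise}.
\end{proof}

\begin{theorem}\label{thm:flat}
Let $s_*=\max\{D,\ pV/(2p-b)\}$.
\begin{enumerate}
\item[(i)] If \eqref{M} holds and $r(s_0)\le p$ for some positive $s_0\ge s_*$, then $\hD\le0$ everywhere and $\delta_*$ is minimax, for all weights.
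\item[(ii)] Suppose that $b\le3p/2$ or that the targets lie in a hyperplane, and let $0<s_0<s_*$. Then there are weights and a function $r$ satisfying \eqref{M}, with $\sup r=b$ and $r(s_0)\le p$, such that for all large $A$ the estimator with shrinkage function $r(t/A)$ and targets $\sqrt A\,\theta_i$ is not minimax.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $x$, and let $\mathcal N=\{i:r_i\le p\}$ and $\mathcal F=\{i:r_i>p\}$. The part of the sum \eqref{K} over $\mathcal N\times\mathcal N$ equals
\[
2\sum_{i\in\mathcal N}\omega_i(r_i-p)\sum_{j\in\mathcal N}\omega_jv_j-\Big\|\sum_{i\in\mathcal N}\omega_i(x-\theta_i)\Big\|^2\le0 .
\]
For $i\in\mathcal F$ we have $t_i>s_0$, so $v_i\ge s_0/r(s_0)\ge s_0/p$. Thus $(2p-b)v_i\ge V$, and the part over $\mathcal F\times\mathcal F$ is non-positive by Lemma \ref{lem:block}. Finally, let $i\in\mathcal F$ and $j\in\mathcal N$. Then $D_{ij}\le s_0\le pv_i$ and $v_j\le v_i$, so \eqref{K2} gives
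\[
2K_{ij}\le\{2(r_i-p)-r_j\}v_j-\{(r_i-p)+2(p-r_j)\}v_i\le(r_i+r_j-3p)v_j\le0 .
\]

(ii) The monotonicity assumptions say that $\log r$ has slope in $[0,1]$ as a function of $\log t$. In both cases below we can therefore choose a smooth $r$ with the stated values that is linear near zero and equal to $b$ for large $t$.

Suppose first that $s_0<D=D_{12}$. Take $x$ on the segment from $\theta_1$ to $\theta_2$ with $0<t_1<s_0<t_2$. Let $r=p$ on $[t_1/2,s_0]$ and $r=p'$ near $t_2$, where $p<p'<\min\{b,pt_2/s_0\}$. The vectors $g_1(x)$ and $g_2(x)$ point in opposite directions, so some weights on these two targets give $g(x)=0$. Then $\hD(x)=2\rho_2\lambda_2(p'-p)>0$.

Otherwise $D\le s_0<pV/(2p-b)$. As $V\le D/2$, this forces $b>3p/2$, so the targets lie in a hyperplane, which contains the origin. Choose $t_0$ with $bs_0/p<t_0<bV/(2p-b)$, and let $r(s_0)=p$ and $r=b$ near $t_0$. Put the weights on targets with $\|\theta_i\|^2=V$, in such a way that $\sum w_i\theta_i=0$. Take $x$ normal to the hyperplane with $\|x\|^2=t_0-V>0$. Then $g(x)=-bx/t_0$, and
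\[
\hD(x)=\frac b{t_0}\Big\{\frac{bV}{t_0}-(2p-b)\Big\}>0 .
\]

In both cases a small perturbation makes all weights positive and keeps $\hD(x)>0$. The excess risk of the dilated estimator at $\sqrt A\,x$ is $A^{-1}\E\hD(x+Z/\sqrt A)$, with $Z\sim N_d(0,I_d)$. It is positive for large $A$ by bounded convergence.
\end{proof}

The value $s_*$ is at most a quarter of the right side of \eqref{old}, and it equals $D$ when $b\le3p/2$. The dilation in (ii) multiplies $s_0$ and $s_*$ by the same factor. Thus (i) is exact within the class of rules, pseudo-Bayes rules included, to which \cite[Theorem 2]{BSG} applies.

\section{Minimaxity without flattening}\label{sec:main}

We now allow $\hD$ to be positive at some points. By \eqref{bounds} and \eqref{sure}, the risk can exceed $d$ only if $g$ is small in mean square. The pulls of the targets must then nearly cancel across the whole sampling distribution of $X$. We show that this requires targets that are very numerous or very distant.

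Suppose that the targets lie in an affine subspace of dimension $q$, where $1\le q\le d$. For $k\ge2$ one can always take $q=\min\{k-1,d\}$. We identify this subspace with $\R^q\times\{0\}$, put $n=d-q$, and split $X=(U,Y)$ and $\theta=(\xi,\zeta)$ accordingly. Then $g=(g_u,-\Lambda Y)$, and $\Lambda$ depends on $Y$ only through $T=\|Y\|^2$. For fixed $\theta$, write $\E=\E_\theta$ and
\[
L=\E\Lambda,\qquad G=\E\|g\|^2,\qquad P=\E\sum_i\rho_ir_i,\qquad M=\E\|X\|^2=d+\|\theta\|^2 .
\]
The first lemma is an information inequality in the tradition of \cite{HL,Stein56}. Its proof uses the Poisson representation of $T$, as in \cite{JS}.

\begin{lemma}\label{lem:info}
Assume \eqref{M} and $\nu=d-q-2>0$. Then
\[
G\ge\nu L^2+\frac{(\E\dv g+\nu L)^2}{q+2}.
\]
\end{lemma}

\begin{proof}
Represent $T$ as $\chi^2_{n+2J}$ given $J$, where $J$ is Poisson with mean $\|\zeta\|^2/2$ and $(T,J)$ is independent of $U$. Integration by parts against the chi-square density gives $\E[2T\partial_T\Lambda]=\E[(T-n-2J)\Lambda]$. Since $\dv g=\dv_ug_u-n\Lambda-2T\partial_T\Lambda$, Stein's identity in $U$ yields
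\[
\E\dv g+\nu L=\E[g_u^\top(U-\xi)]+\E[\Lambda\sqrt T\;\Xi],\qquad \Xi=\frac{\nu+2J-T}{\sqrt T}.
\]
Given $J$, the means of $T$ and $1/T$ are $\nu+2J+2$ and $1/(\nu+2J)$. Hence $\E\Xi^2=2$, $\E[\Xi/\sqrt T]=0$ and $\E[1/T]\le1/\nu$.

The random vectors $(U-\xi,\Xi)$ and $(0,T^{-1/2})$ are therefore orthogonal in $L^2$, with squared norms $q+2$ and at most $1/\nu$. The vector $(g_u,\Lambda\sqrt T)$ has squared norm $G$, and its inner products with them are $\E\dv g+\nu L$ and $L$. Bessel's inequality completes the proof.
\end{proof}

The next lemma lists consequences of excess risk. Let
\[
\varepsilon=\frac{1+\sqrt{2c}}{\sqrt p},\qquad \mathcal W=\E\max_i\theta_i^\top Z\le\sqrt{2V\log k},\qquad Z\sim N_d(0,I_d).
\]
Thus $\mathcal W$ is the Gaussian width of the target set. The proof of \eqref{ex3} borrows a standard device from the random energy model \cite{Tal}: a Gibbs average is integrated by parts and then bounded by a maximum.

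\begin{lemma}\label{lem:excess}
Assume \eqref{M} and $\lambda\le1$. If $R(\theta,\delta_*)>d$, then
\begin{gather}
P>p,\qquad G<2cL,\qquad \E\dv g>-cL,\label{ex1}\\
LV>p+LM-2\varepsilon\sqrt{pLM},\label{ex2}\\
p<\mathcal W+\sqrt{2c}\,(\sqrt V+\sqrt M).\label{ex3}
\end{gather}
\end{lemma}

\begin{proof}
Given $X$, draw an index $i$ with probabilities $\rho_i$. The variables $\lambda(t_i)$ and $r(t_i)$ are oppositely monotone functions of $t_i$, so their unconditional covariance is non-positive. By \eqref{bounds} and \eqref{sure},
\[
0<\E\hD\le2L(P-p)-G .
\]
This gives $P>p$ and $G<2cL$. The inequality $2\E\dv g+G>0$ gives the rest of \eqref{ex1}.

Next, multiply $t_i=\|\theta_i\|^2-\|x\|^2+2x^\top(x-\theta_i)$ by $\rho_i\lambda_i$, sum over $i$ and take expectations:
\[
P\le LV-\E[\Lambda\|X\|^2]-2\E[X^\top g].
\]
We have $\Var\|X\|^2\le4M$ and $\E\Lambda^2\le L$. By the Cauchy--Schwarz inequality, $\E[\Lambda\|X\|^2]\ge LM-2\sqrt{LM}$ and $|\E[X^\top g]|\le\sqrt{2cLM}$. This proves \eqref{ex2}.

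Finally, let $\bar\theta(x)=\sum_i\rho_i\theta_i$. From $\nabla\rho_i=\rho_i(g_i-g)$ and $r_i=(\theta_i-x)^\top g_i$ we get
\[
\sum_i\rho_ir_i=\dv\bar\theta+(\bar\theta-x)^\top g .
\]
By Stein's identity, $\E\dv\bar\theta=\E[\bar\theta^\top(X-\theta)]\le\mathcal W$. The last term has mean at most $(\sqrt V+\sqrt M)\sqrt G$, and $G<2c$. This proves \eqref{ex3}.
\end{proof}

Together, the two lemmas give our main sufficient conditions.

\begin{theorem}\label{thm:main}
Assume \eqref{M}, $\varepsilon<1$, and $\lambda\le1/a$ for some $a\ge1$. Let the targets lie in an affine subspace of dimension $q$, and put
\[
\nu=(d-q-2)_+,\qquad H=\max\Big\{a,\ \frac1{2c}\Big(\nu+\frac{(\nu-c)_+^2}{q+2}\Big)\Big\}.
\]
Then $\delta_*$ is minimax, for all weights, under any one of the following conditions:
\begin{enumerate}
\item[(i)] $V\le(1-\varepsilon^2)\,pH$;
\item[(ii)] $V\le(1-\varepsilon)(pH+d)$;
\item[(iii)] $\mathcal W+\sqrt{8cV/(1-\varepsilon^2)}\le p$.
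\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $R(\theta,\delta_*)>d$ for some $\theta$. If $\nu>0$, Lemma \ref{lem:info} and \eqref{ex1} give
\[
2cL>G\ge L^2\Big(\nu+\frac{(\nu-c)_+^2}{q+2}\Big).
\]
Also $L\le1/a$, so $L\le1/H$ in all cases. The right side of \eqref{ex2} is at least each of $(1-\varepsilon^2)p$, $(1-\varepsilon)(p+LM)$ and $(1-\varepsilon^2)LM$. Hence
\begin{equation}\label{three}
V>\frac{(1-\varepsilon^2)p}{L},\qquad V>(1-\varepsilon)\Big(\frac pL+M\Big),\qquad V>(1-\varepsilon^2)M .
\end{equation}
The first inequality contradicts (i), and the second contradicts (ii). The third, inserted in \eqref{ex3}, contradicts (iii).
\end{proof}

\begin{example}[Normal variance mixtures]
For the marginal of any prior one may take $a=1$. Condition \eqref{M} is verified for a class of normal variance mixtures in \cite[Lemma 6 and Examples 2 and 3]{BSG}. When $c<p$, this class contains the Strawderman priors, with $c=4-2\alpha$. It also contains the Student priors with $m$ degrees of freedom and squared scale at least $(m+2)/m$, with $c=m+2$. For fixed $k$ and large $d$, Theorem \ref{thm:main}(i) shows that mixtures of these proper priors are minimax, without rescaling, for $D$ up to a constant multiple of $d^3$.
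\end{example}

For fixed $q$, the denominator $q+2$ in $H$ loses a constant factor. The next lemma recovers it.

\begin{lemma}\label{lem:fixedq}
Fix $q\ge1$, $c>0$ and $\eta\in(0,1)$. For all large $d$, the estimator $\delta_*$ is minimax whenever \eqref{M} holds, $\lambda\le1$, the targets lie in an affine subspace of dimension $q$, and $V\le V_0=(1-\eta)d^3/(2cq)$.
\end{lemma}

\begin{proof}
We use two facts, both uniform in $\zeta$ as $n\to\infty$. First, $\E T/T\to1$ in $L^2$. This follows from $\Var T\le4\E T$, the Chernoff bound $\Pr(T\le\E T/2)\le e^{-\E T/32}$, and $\E T^{-4}\le1$. Second, let
\[
B=Y^\top(Y-\zeta)=\|Y-\zeta/2\|^2-\|\zeta\|^2/4 .
\]
This variable has mean $n$, variance $2n+\|\zeta\|^2$, and $j$th cumulant $2^{j-1}(j-1)!\,(n+j\|\zeta\|^2/4)$ for $j\ge2$. Its standardized moments therefore converge to those of $N(0,1)$. The two facts and the Cauchy--Schwarz inequality give
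\begin{equation}\label{fourth}
\E\frac{(B-n)^4}{T}=(3+o(1))\frac{(2n+\|\zeta\|^2)^2}{n+\|\zeta\|^2}\le(3+o(1))(\E T+3n).
\end{equation}
Now suppose that there are counterexamples, with $R(\theta,\delta_*)>d$, along a sequence $d\to\infty$.

\emph{Step 1: orders of magnitude.} From $L\le1/H$ and \eqref{three} we get $L\asymp d^{-2}$ and $M\le2V_0$. Moreover $L^2\le\E[\Lambda^2T]\,\E[1/T]\le2cL\,\E[1/T]$, so the first fact gives $\E T=O(d^2)$.

\emph{Step 2: a lower bound for $\Lambda$.} Put $\lambda_0=(1-\eta/2)d/V_0$. We show that $\Pr(\Lambda<\lambda_0)\to0$. With probability tending to one, $\|X\|^2\le3V_0$, and then all $t_i\le8V_0$. Since $P>p$, this forces $r(8V_0)\ge d/2$ for large $d$. Hence $\Lambda\ge d/(16V_0)\asymp d^{-2}$ with probability tending to one. On the other hand, \eqref{pointwise} gives
\[
0<\E\hD\le2cL-\tfrac14\eta d\;\E[\Lambda;\Lambda<\lambda_0]
\]
for large $d$. Thus $\E[\Lambda;\Lambda<\lambda_0]=O(d^{-3})$, and the claim follows.

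\emph{Step 3: the contradiction.} Stein's identity gives $\E\dv g=\E[g_u^\top(U-\xi)]-\E[\Lambda B]$. With $\beta=\lambda_0d/q$, \eqref{ex1} then yields
\[
\E\|g_u\|^2\ge2\beta\,\E[g_u^\top(U-\xi)]-q\beta^2>2\beta\,\E[\Lambda(B-c)]-q\beta^2 .
\]
Insert this in $0<2cL-\E\|g_u\|^2-\E[\Lambda^2T]$, divide by $q\beta^2$, and use $q\ge1$. We obtain
\[
0<1+\E F(\Lambda/\lambda_0),\qquad F(h)=h\Big(\gamma-\frac{2B}d\Big)-\frac{h^2T}{d^2},\qquad \gamma=\frac{1-\eta}{1-\eta/2}+\frac{2c}d .
\]
Note that $\gamma$ tends to a limit below one.

For $0\le h<1$ we have $F(h)-F(1)\le|\gamma-2B/d|+T/d^2$, which is bounded in $L^2$ by Step 1. By Step 2, the event $\Lambda<\lambda_0$ therefore contributes at most $o(1)$ to $\E[F(\Lambda/\lambda_0)-F(1)]$. For $h\ge1$,
\[
F(h)-F(1)\le(h-1)\Big(1-\frac{2B}d\Big)-\frac{(h-1)^2T}{d^2}\le\frac{(d/2-B)_+^2}{T}\le\frac{(B-n)^4}{16(n-d/2)^2\,T}.
\]
The last step uses $(z-z_0)_+\le z^2/(4z_0)$ with $z=n-B$ and $z_0=n-d/2$. By \eqref{fourth}, the right side has mean at most $\frac34\E T/d^2+o(1)$. Since $\E F(1)=\gamma-2n/d-\E T/d^2$, we conclude that $0<\gamma-1+o(1)$, a contradiction.
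\end{proof}

\section{Critical separation under Strawderman priors}\label{sec:straw}

Fix $\alpha\in[0,1)$ and let $a\ge1$. The rescaled Strawderman prior of \cite{BSG} is
\[
\theta\mid\ell\sim N_d\big(0,(a/\ell-1)I_d\big),\qquad \ell\sim(1-\alpha)\ell^{-\alpha}\ \text{ on }(0,1),
\]
and $a=1$ gives the prior of \cite{Straw}. It is proper, so $\delta_*$ is admissible. Up to a constant factor, $f(t)=\int_0^1\ell^{d/2-\alpha}e^{-\ell t/(2a)}\,d\ell$. Integration by parts gives
\begin{equation}\label{straw}
r(t)=b-\frac2{\Psi(t/a)},\qquad \frac{\nabla^2m_i}{m_i}=c\lambda_i-\frac2{a\Psi(t_i/a)},\qquad \Psi(s)=\int_0^1\ell^{d/2-\alpha}e^{s(1-\ell)/2}\,d\ell,
\end{equation}
where $b=d+2-2\alpha$ and $c=4-2\alpha$. Since $\Psi$ is increasing and $f$ is log-convex, \eqref{M} holds for $d>6-2\alpha$. Also $\lambda\le1/a$.

For each $\eta>0$ there is $c_\eta>0$ such that, for large $d$,
\begin{equation}\label{Psi}
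\Psi(s)\ge e^{c_\eta s}\qquad\text{for all } s\ge(1+\eta)d .
\end{equation}
Indeed, the integrand is then at least $\exp[\frac s2\{1-\ell+(1+\eta)^{-1}\log\ell\}]$, and the expression in braces is positive on a fixed interval below $1$.

Two consequences of \eqref{Psi} are worth noting. First, $r$ crosses $p$ before $(1+o(1))ad$, so \eqref{old} requires $D\le(1+o(1))ad/4$. Second, for two equally weighted targets with $D\ge4(1+\eta)ad$ and $d$ large, $\hD$ is positive at their midpoint, where $g=0$. No argument based on superharmonicity of $\sqrt{m_*}$ can therefore go beyond $D$ of order $ad$.

We let $d\to\infty$, allow $a$, $q$ and $k$ to depend on $d$, and consider three families of finite target sets, each with a value $V^\circ$.
\begin{enumerate}
\item[(a)] Sets in an affine subspace of dimension $q\ge1$, where $d-q\to\infty$. Here
\[
V^\circ=\max\{ad,\ d^2(d-q)/(2cq)\}.
\]
\item[(b)] Sets of at most $k$ points, where $\log k/\log d\to\infty$ and $\log k=o(d)$. Here
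\[
V^\circ=\max\{ad,\ d^2/(2\log k)\}.
\]
\item[(c)] All finite sets. Here $V^\circ=(a+1)d$.
\end{enumerate}

\begin{lemma}\label{lem:lower}
Fix $\eta\in(0,1]$. For large $d$, each of the families (a), (b) and (c) contains a set with $V\le(1+\eta)V^\circ$ for which $\delta_*$ is not minimax for some weights. In (a) with $q$ fixed, a regular simplex with $q+1$ equally weighted vertices has this property.
\end{lemma}

\begin{proof}
Put $V_1=(1+\eta)V^\circ$ and $\lambda_*=d/V_1$. We place the targets on the sphere $\|\mu\|^2=V_1$ and show that $R(0,\delta_*)>d$. We allow any mixing distribution $\sigma$ on this sphere, replacing sums over targets by integrals and writing $t=\|x-\mu\|^2$. In (a) and (c) this is enough. Indeed, $\sigma$ is a weak limit of finitely supported distributions on its support, and along such a sequence $\hD$ converges pointwise and boundedly.

Let $\Omega=\{\|x\|^2\le(1+\eta/4)d\}$. We have $1\le1/(a\lambda_*)=O(d^2)$, so \eqref{bounds} gives $|\hD|=O(d^3\lambda_*)$. Events of probability $o(d^{-3})$, such as $\Omega^c$, thus contribute $o(\lambda_*)$ to $\E_0\hD$.

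In (a) and (b) we have $V_1/d\to\infty$. Hence $t\sim V_1$ and $t\ge(1+\eta/2)ad$, uniformly in $x\in\Omega$ and $\mu$. By \eqref{straw} and \eqref{Psi}, uniformly on $\Omega$ and for every $\sigma$,
\begin{equation}\label{asym}
\lambda(t)\sim\lambda_*,\qquad \nabla^2m_*/m_*\sim c\lambda_* .
\end{equation}
In these two cases it therefore suffices to show that
\begin{equation}\label{goal}
\limsup\ \E_0[\|g\|^2;\Omega]/\lambda_*<2c .
\end{equation}

We also use the following observation. A positive radial function $m$ that is subharmonic on $\Omega$ is radially non-decreasing there, so the divergence theorem gives
\begin{equation}\label{radial}
\|\nabla\log m(x)\|\le\frac{\|x\|}d\,\sup_\Omega\frac{\nabla^2m}{m},\qquad x\in\Omega .
\end{equation}

\emph{Case (a).} Let $\sigma$ be uniform on the sphere of squared radius $V_1$ in $\R^q\times\{0\}$, and write $x=(u,y)$. Note that $\lambda_*\le2cq/\{(1+\eta)nd\}$. On $\Omega$ we have $0\le\lambda^2-2\lambda'\le\lambda^2+2\lambda/t\le2\lambda_*^2$. By \eqref{hess}, $\nabla_y^2m_*/m_*$ lies between $-n\Lambda$ and $2\lambda_*^2\|y\|^2$. Hence
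\[
-\tau<\nabla_u^2m_*/m_*\le(n+c)\Lambda,\qquad \tau=2\lambda_*^2(1+\|y\|^2).
\]
For fixed $y$, symmetry gives $g_u=\kappa(s)u$ with $s=\|u\|$ and $\kappa$ smooth, and
\[
q\kappa+s\kappa'+s^2\kappa^2=\nabla_u^2m_*/m_* .
\]
Dropping the square and integrating $(s^q\kappa)'$ gives $\kappa\le(1+o(1))n\lambda_*/q$.

We also have $\kappa>-2\tau/q$ on $\Omega$. This holds at $s=0$. At a first point of equality we would have $\kappa'\le0$, whereas the equation gives $s\kappa'>\tau(1-4s^2\tau/q^2)$. This is positive, because $s^2\tau=O(d^2\lambda_*^2)=O(q^2/n^2)$.

Since $\E_0\tau^2=O(n^2\lambda_*^4)$ and $\lambda_*\to0$, the two bounds on $\kappa$ yield
\begin{equation}\label{Ga}
\E_0[\|g\|^2;\Omega]\le(1+o(1))\lambda_*^2\Big(\frac{n^2}q+n\Big)=(1+o(1))\lambda_*^2\frac{nd}q\le(1+o(1))\frac{2c\lambda_*}{1+\eta}.
\end{equation}
This proves \eqref{goal}.

For fixed $q$, take instead the regular simplex with $k=q+1$ vertices, so that $\sum\theta_i=0$ and $k^{-1}\sum\theta_i\theta_i^\top=(V_1/q)I_q$. We may restrict $\Omega$ to $\|u\|\le d^{1/4}$, where $\lambda_*\sqrt{V_1}\|u\|\to0$ uniformly. We have $g_u=\Lambda(\sum\tilde\rho_i\theta_i-u)$, with probabilities $\tilde\rho_i\propto-f'(t_i)$ and $t_i=V_1+\|x\|^2-2u^\top\theta_i$. On the relevant range, $(\log(-f'))'=-\lambda/2+\lambda'/\lambda\sim-\lambda_*/2$. Therefore
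\[
k\tilde\rho_i=1+\lambda_*u^\top\theta_i+o(\lambda_*\sqrt{V_1}\|u\|),\qquad \|g_u\|=(1+o(1))\lambda_*d\|u\|/q,
\]
and \eqref{Ga} holds again.

\emph{Case (b).} Let $\bar m$ and $\bar g=\nabla\log\bar m$ correspond to the uniform distribution on the whole sphere. By \eqref{asym} and \eqref{radial}, $\|\bar g\|^2=O(\lambda_*^2/d)$ on $\Omega$. Draw $k$ independent targets from this distribution and give them equal weights. We write $\E'$ for expectation over the targets.

Fix $x\in\Omega$ and let $\varphi(\mu)=f(\|x-\mu\|^2)/\bar m(x)$, so that $\E'\varphi=1$. As a function of the unit vector $\mu/\sqrt{V_1}$, $\log\varphi$ is Lipschitz with constant $C=(1+o(1))\lambda_*\sqrt{V_1}\|x\|$. The uniform distribution on the unit sphere satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(h^2)\le\frac2{d-2}\E'\|\nabla h\|^2$. Herbst's argument \cite[Chapter 5]{Ledoux} then gives
\[
\frac{\partial}{\partial s}\Big(\frac1s\log\E'\varphi^s\Big)=\frac{\mathrm{Ent}(\varphi^s)}{s^2\E'\varphi^s}\le\frac{C^2}{2(d-2)} .
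\]
Integrating from $1$ to $1+\eta'$, where $\eta'=\eta/4$, we obtain
\[
\log\E'\varphi^{1+\eta'}\le(1+o(1))\,\eta'(1+\eta')^2\frac{d^2}{2V_1}\le(1+o(1))\,\eta'\frac{(1+\eta')^2}{1+\eta}\log k .
\]
As $(1+\eta')^2<1+\eta$, the number $e_d=k^{-\eta'}\sup_{x\in\Omega}\E'\varphi^{1+\eta'}$ is at most a fixed negative power of $k$. It therefore tends to zero faster than every power of $d$.

For any scalar or vector function $h$ with $\|h\|\le1$, truncating $\varphi$ at $k$ gives
\[
\E'\Big\|\frac1k\sum_i(\varphi h)(\theta_i)-\E'[\varphi h]\Big\|\le2\E'[\varphi;\varphi>k]+\Big(\frac{\E'[\varphi^2;\varphi\le k]}k\Big)^{1/2}\le2e_d+\sqrt{e_d}.
\]
Let $A=k^{-1}\sum\varphi(\theta_i)$. Then $Ag=k^{-1}\sum\varphi(\theta_i)g_i$ has mean $\bar g$. All of $g_i$, $g$ and $\bar g$ have norm at most $\Gamma=\sqrt{2b\lambda_*}$, and $\|g-\bar g\|\le\|Ag-\bar g\|+\Gamma|A-1|$. Hence
\[
\E'\|g-\bar g\|^2\le2\Gamma\,\E'\|g-\bar g\|\le4\Gamma^2(2e_d+\sqrt{e_d})=o(\lambda_*)
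\]
uniformly on $\Omega$. By Fubini's theorem, some choice of targets has $\E_0[\|g\|^2;\Omega]=o(\lambda_*)$. This proves \eqref{goal}.

\emph{Case (c).} Let $\sigma$ be uniform on the whole sphere. For $x\in\Omega\setminus\{0\}$ put $\Phi(\ell)=\ell^{d/2}\int e^{-\ell t/(2a)}\,d\sigma$. Then
\[
m_*=\int_0^1\ell^{-\alpha}\Phi(\ell)\,d\ell,\qquad \frac{\nabla^2m_*}{m_*}=c\Lambda-\frac{2\Phi(1)}{am_*},\qquad \frac{\ell\Phi'(\ell)}{\Phi(\ell)}=\frac12\Big(d-\frac{\ell\langle t\rangle}a\Big),
\]
where $\langle\cdot\rangle$ is the mean under $\sigma$ tilted by $e^{-\ell t/(2a)}$. Under this law, the cosine $\psi$ of the angle between $\mu$ and $x$ has density proportional to $(1-\psi^2)^{(d-3)/2}e^{\beta\psi}$, with $\beta=\ell\sqrt{V_1}\|x\|/a$. Integration by parts gives $\beta\langle1-\psi^2\rangle=(d-1)\langle\psi\rangle$. With $z=\sqrt{V_1}\langle\psi\rangle/\|x\|$, we thus have
\[
\langle t\rangle=V_1-(2z-1)\|x\|^2,\qquad \langle t\rangle\ge V_1\langle1-\psi^2\rangle=(d-1)az/\ell .
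\]
If $z\le1+\eta/8$, the first relation gives $\langle t\rangle\ge(1+\eta)ad$. Otherwise we use the second. In both cases $\ell\langle t\rangle/a\ge(1+\eta/10)d$ for large $d$ and all $\ell\in[\ell_0,1]$, where $\ell_0=(1+\eta/8)/(1+\eta)$. Hence $\Phi(\ell)\ge\Phi(1)\ell^{-\eta d/20}$ on $[\ell_0,1]$, and $\Phi(1)/m_*\to0$ uniformly on $\Omega$.

On $\Omega$ we also have $t\le4V_1\le16ad$, so $\Lambda\ge\lambda(16ad)\ge1/(17a)$ for large $d$. Therefore $c/(18a)\le\nabla^2m_*/m_*\le c/a$, and \eqref{radial} gives $\|g\|^2=O(a^{-2}d^{-1})$. It follows that $\hD\ge c/(10a)\ge c\lambda_*/10$ on $\Omega$, and $\E_0\hD>0$.
\end{proof}

For a family of target sets, define the \emph{critical squared radius} $V^*$ as the supremum of all $v$ such that $\delta_*$ is minimax for every member with $V\le v$ and all weights. Define the critical squared diameter $D^*$ in the same way.

\begin{theorem}\label{thm:sharp}
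Fix $\alpha\in[0,1)$, and let $a=a_d\ge1$ be arbitrary. In each of the families (a), (b) and (c),
\[
V^*/V^\circ\to1\qquad\text{as } d\to\infty .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:lower} gives $\limsup V^*/V^\circ\le1$. For the reverse inequality, note that $\varepsilon\to0$. Theorem \ref{thm:main}(ii) gives $V^*\ge(1-o(1))(a+1)d$ in every family, which settles (c). In (b), Theorem \ref{thm:main}(iii) and $\mathcal W\le\sqrt{2V\log k}$ give $V^*\ge(1-o(1))d^2/(2\log k)$.

In (a), we may pass to a subsequence along which $q$ is constant or $q\to\infty$. In the first case Lemma \ref{lem:fixedq} applies. In the second, $\nu+(\nu-c)^2/(q+2)\sim n+n^2/q=nd/q$, and Theorem \ref{thm:main}(i) applies.
\end{proof}

Jung's inequality and the simplex in Lemma \ref{lem:lower} translate this into a statement about diameters.

\begin{corollary}\label{cor:k}
For fixed $k\ge2$ and the family of sets of at most $k$ targets,
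\[
D^*\sim\max\Big\{\frac{2k}{k-1}\,ad,\ \frac{k}{(k-1)^2}\,\frac{d^3}{4-2\alpha}\Big\}.
\]
In particular, $D^*\sim d^3/(2-\alpha)$ for two unrescaled Strawderman priors.
\end{corollary}

Thus, for fixed $k$, rescaling does not change $D^*$ to first order until $a$ is of order $d^2$. It does, however, have a large cost in risk.

\begin{proposition}\label{prop:risk}
For Strawderman priors with scale $a$, $R(\theta,\delta_*)\ge d(1-1/a)^2$ for every $\theta$. If $a=1$, $q=o(d)$ and $\log(1/w_i)=o(d)$, then $R(\theta_i,\delta_*)=o(d)$, whatever the separation of the targets.
\end{proposition}

\begin{proof}
We have $\dv g=\sum_j\rho_j(\dv g_j+\|g_j-g\|^2)\ge-d/a$. Hence $\E[(\delta_*-\theta)^\top(X-\theta)]\ge d(1-1/a)$, and the Cauchy--Schwarz inequality gives the first claim.

For the second, let $\theta=\theta_i$ and fix $\eta>0$. With probability tending to one, $t_i\le(1+\eta)d$. By \eqref{Psi}, $r\ge p$ on $[(1+\eta)d,\infty)$ for large $d$. The targets with $t_j\ge(1+2\eta)d$ then have total posterior weight at most
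\[
\frac{f((1+2\eta)d)}{w_if((1+\eta)d)}\le\frac1{w_i}\Big(\frac{1+\eta}{1+2\eta}\Big)^{p/2}\to0 .
\]
The other targets have $\lambda_j\ge p/\{(1+2\eta)d\}$. As $\eta$ is arbitrary, $L\to1$. Lemma \ref{lem:info} now gives $R(\theta_i,\delta_*)\le d+2c-\nu L^2=o(d)$.
\end{proof}

For example, take two targets with fixed weights and $d\ll D\le(1-\eta)d^3/(2-\alpha)$. Every rescaled Strawderman mixture satisfying \eqref{old} has risk $d-o(d)$ at every $\theta$. The unrescaled mixture is also admissible and minimax for large $d$, and its risk is $o(d)$ at both targets.

\section{Numerical comparison}\label{sec:num}

Table \ref{tab} evaluates the guarantees for two unrescaled Strawderman priors with $\alpha=1/2$. Here $c=3$, $q=1$ and $D=4V$, so Theorem \ref{thm:main}(i) reads
\[
D\le\tfrac23\big(d-9-2\sqrt6\big)\Big\{d-3+\frac{(d-6)^2}3\Big\}.
\]
In the three dimensions shown, $\Psi(2d)>2/3$. Hence $r(2d)>p$, and \eqref{old} requires $D<d/2$.

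\begin{table}[h]
\centering
\caption{Squared separations $D$ for two unrescaled Strawderman priors with $\alpha=1/2$.}\label{tab}
\begin{tabular}{lrrr}
\toprule
&$d=20$&$d=50$&$d=100$\\
\midrule
Guaranteed minimax by \cite{BSG}&$<10$&$<25$&$<50$\\
Guaranteed minimax by Theorem \ref{thm:main} (rounded down)&$334$&$16{,}600$&$174{,}000$\\
Leading term $d^3/(2-\alpha)$ of $D^*$&$5{,}333$&$83{,}333$&$666{,}667$\\
\bottomrule
\end{tabular}
\end{table}

The asymptotic formula also agrees in order of magnitude with the simulations in \cite{BSG}. For $d=10$ it increases from $526$ to $909$ as $\alpha$ goes from $0.1$ to $0.9$. Those simulations find no excess risk at $D=200$. They first find it at $D=500$ for $\alpha\le0.5$, and at $D=1000$ for $\alpha\ge0.7$.

\section{Concluding remarks}

Theorem \ref{thm:flat} gives the exact form of the flattening condition of \cite{BSG} in every dimension. Theorems \ref{thm:main} and \ref{thm:sharp} show that proper Bayes multiple shrinkage estimators can remain minimax long after that condition, and square-root superharmonicity itself, have failed. The limit is then set by the number of targets and the dimension that they span, as well as by their separation.

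Some ranges remain open. Theorem \ref{thm:main} requires $\varepsilon<1$, which holds for all Strawderman priors when $d\ge17$. When $\varepsilon\ge1$ we have only Theorem \ref{thm:flat} and \eqref{pointwise}. We have also not determined the sharp constant when $d-q$ is positive and bounded, or for sets of $k$ targets when $k$ grows at most polynomially in $d$.

\end{document}
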